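# SHORT PROOFS OF THE ASYMPTOTIC PROPERTIES OF SUFFICIENT DIMENSION REDUCTION IN DIVERGING DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu and Li (2011) obtained two main results for dimension reduction by least squares on transformed responses: a $\sqrt{p/n}$ convergence rate, and an oracle property under a concave max penalty. We give elementary, self-contained proofs of both. For the rate, the smallest eigenvalue of the sample covariance matrix is bounded by examining only the directions orthogonal to $p-1$ observations. No net or empirical process inequality is needed. For the oracle property, we show that shrinking the irrelevant rows strictly lowers the criterion, which reduces the problem to one of fixed dimension. The growth conditions $p\log n=o(n)$ and $p=o(n^{1/4})$ both relax to $p=o(n)$.

*Key words and phrases:* Central subspace, oracle property, SCAD, smallest eigenvalue.

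## 1. Introduction

Sufficient dimension reduction (Li (1991), Cook (1998)) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. Wu and Li (2011) estimated these combinations by regressing transformations of $Y$ on $X$, with $p$ growing with the sample size $n$. Their Theorem 1, which they call their main asymptotic result, gives the rate $O_p(\sqrt{p/n})$. Their Theorem 3, the main result on variable selection, gives the oracle property of a penalized estimator. We reprove both.

The difficulty in the first theorem is a lower bound on the smallest eigenvalue of the sample covariance matrix, which Wu and Li took from Portnoy (1984). Several other routes to such bounds are now known. Srivastava and Vershynin (2013) and Yaskov (2014) tracked a resolvent through rank-one updates, and Oliveira (2016) used a PAC-Bayesian inequality. The shortest argument we know is that of Koltchinskii and Mendelson (2015), which rests on the bounded differences, symmetrization, and contraction inequalities.

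By contrast, we need only Markov's inequality and a union bound. The sum $\sum_i|X_i^Tu|$ attains its minimum on the unit sphere at a direction orthogonal to $p-1$ observations. There are only $e^{o(n)}$ candidates, and each is independent of the remaining observations. The geometric fact, which we reprove, is due to Späth and Watson (1987); see also Tsakiris and Vidal (2018). The counting is the sample compression idea of Littlestone and Warmuth (1986). We have not seen the two combined for this purpose.

For variable selection, Wu and Li followed Fan and Li (2001) and Fan and Peng (2004). They located a minimizer in all $ph$ coordinates and then examined the signs of partial derivatives. The first step uses convergence of the whole $p\times p$ sample covariance matrix, and is the source of the condition $p=o(n^{1/4})$. Kim, Choi, and Oh (2008), Fan and Lv (2011), and Loh and Wainwright (2017), working in other models, instead solved the problem on the true support and then verified optimality conditions in the full space. Excluding other local minimizers then takes a further argument.

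We borrow the restricted problem from the second approach, and the comparison of penalty slope with score from the first. Since the loss is convex, the comparison need only be made where the irrelevant rows vanish. One monotonicity statement then shows both that the restricted solution solves the full problem and that every consistent local minimizer is sparse. Neither the $p\times p$ sample covariance matrix nor the subdifferential of the max norm enters.

Section 2 treats the convergence rate and Section 3 the oracle property. Section 4 shows by example how the original penalty conditions have to be read, and Section 5 closes with a discussion. The conditions and the remaining proofs are in the Appendices.

## 2. Dimension Reduction Basis Estimation

### 2.1. Least squares on a transformed response

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $E(X)=0$ and $\Sigma=\mathrm{Cov}(X)$ is invertible. The dimension $p$ and the distribution may depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set $r_n=\sqrt{p/n}$.

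For a transformation $f(Y)$ with mean zero and finite variance, put
$$\beta^0=\Sigma^{-1}E\{Xf(Y)\},\qquad e=f(Y)-X^T\beta^0,$$
so that $E(Xe)=0$. Let $\hat\beta$ minimize $\sum_i\{f(Y_i)-X_i^T\beta\}^2$, and let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$.

### 2.2. Asymptotic properties

**Lemma 1.** *Under Condition* (i) *of Appendix A, if $p/n\to0$, then $P\{\lambda_{\min}(\hat\Sigma)\ge c^2\}\to1$ for some constant $c>0$.*

**Proof of Lemma 1.** Let $N(u)=\sum_i|X_i^Tu|$. For each $J\subset\{1,\ldots,n\}$ of size $p-1$, let $u_J$ be a unit vector orthogonal to $\{X_i:i\in J\}$, computed from those vectors alone, say by Gram–Schmidt. We claim that
$$\min_{\|u\|=1}N(u)=\min_JN(u_J).\tag{2.1}$$

If the sample does not span $\mathbb R^p$, some $\{X_i:i\in J\}$ has the same span as the sample, and both sides vanish. Otherwise take a unit minimizer $u$, so that $N(u)>0$. Suppose the $X_i$ orthogonal to $u$ do not span $u^\perp$. Then some nonzero $v\perp u$ is orthogonal to all of them. For small $t>0$, each $X_i^T(u\pm tv)$ has the same sign as $X_i^Tu$, zero included, and hence
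$$N(u+tv)+N(u-tv)=2N(u).$$
This is impossible, because $N(u\pm tv)\ge\|u\pm tv\|N(u)>N(u)$. Thus $p-1$ observations span $u^\perp$, so $u=\pm u_J$ for some $J$, which proves (2.1).

For large $n$, Condition (i) and Markov's inequality give $E\{(X^Tu)^2I(|X^Tu|\le K)\}\ge a^*/2$ for all unit $u$. Also $e^{-|t|}\le1-\gamma t^2I(|t|\le K)$ with $\gamma=(1-e^{-K})/K^2$. Hence $Ee^{-|X^Tu|}\le e^{-2c}$, where $c=\gamma a^*/4$. The observations outside $J$ are independent of $u_J$, so
$$P\Big\{\min_JN(u_J)\le cn\Big\}\le\sum_Je^{cn}Ee^{-N(u_J)}\le\binom n{p-1}e^{cn-2c(n-p)}\to0,$$
since $\binom n{p-1}\le(en/p)^p=e^{o(n)}$. Outside this event, (2.1) and the Cauchy–Schwarz inequality give $u^T\hat\Sigma u\ge\{N(u)/n\}^2\ge c^2$ for every unit $u$. $\square$

**Theorem 1** (Wu and Li (2011, Theorem 1), under weaker conditions). *Under Conditions* (i), (vi), *and* (vii), *if $p/n\to0$, then $\|\hat\beta-\beta^0\|=O_p(\sqrt{p/n})$.*

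**Proof of Theorem 1.** Let $w=n^{-1}\sum_iX_ie_i$. Its summands are independent and centered, so $E\|w\|^2=n^{-1}\mathrm{tr}\,E(e^2XX^T)\le\bar\lambda p/n$. On the event in Lemma 1, $\|\hat\beta-\beta^0\|=\|\hat\Sigma^{-1}w\|\le c^{-2}\|w\|$. $\square$

**Remark 1.** The original theorem assumes all of Conditions (i)–(vii), and $p\log n=o(n)$. The bound of Koltchinskii and Mendelson (2015) would also remove the logarithm, so the contribution here is the proof.

## 3. Variable Selection

### 3.1. Regularization via a concave max penalty

Write $X=(X_+^T,X_-^T)^T$, where $X_+$ holds the $q$ relevant predictors, so that
$$Y\perp\!\!\!\perp X_-\mid X_+.\tag{3.1}$$
Take transformations $f_1,\ldots,f_h$. Let $B_0$ be the $p\times h$ matrix of their coefficients $\beta^0$, and let $e\in\mathbb R^h$ now be the vector of their residuals. We split any matrix with $p$ rows as $B=(B_+;B_-)$, with $B_+$ its first $q$ rows.

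As in Wu and Li (2011), $q$ and $h$ are fixed, the central subspace exists, and the linearity condition holds. That is, $E(X\mid\mathbb B^TX)$ is linear in $\mathbb B^TX$ for a basis $\mathbb B$ of the central subspace. The next fact is standard (Li (1991), Yin and Cook (2002)).

**Lemma 2.** $B_{0-}=0$.

**Proof of Lemma 2.** Linearity forces $E(X\mid\mathbb B^TX)=\Sigma\mathbb B(\mathbb B^T\Sigma\mathbb B)^{-1}\mathbb B^TX$. Since $Y\perp\!\!\!\perp X\mid\mathbb B^TX$, we have $E\{Xf_k(Y)\}=E\{E(X\mid\mathbb B^TX)f_k(Y)\}$. Thus each column of $B_0$ lies in the central subspace. By (3.1), that subspace lies in the span of the first $q$ coordinate vectors. $\square$

Let $\theta_j(B)=\max_k|\beta_{jk}|$, where $\beta_k=(\beta_{1k},\ldots,\beta_{pk})^T$ is column $k$ of $B$. The penalized criterion is
$$Q(B)=L(B)+\sum_{j=1}^p\rho\{\theta_j(B)\},\qquad L(B)=\frac1n\sum_{k=1}^h\sum_{i=1}^n\{f_k(Y_i)-X_i^T\beta_k\}^2.$$
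The penalty $\rho=p_{\lambda_n}$ is non-decreasing and concave on $[0,\infty)$, with right derivative $\rho'$. Subtracting a constant, we take $\rho(0)=0$. The oracle criterion, which uses only $X_+$, is then $\tilde Q(B_+)=Q(B_+;0)$.

Put $m_j=\theta_j(B_0)$ and $a_n=\max_{j\le q}\rho'(m_j)$. We assume the following for each fixed $C>0$.

**(P1)** $\lambda_n\to0$, $r_n/\lambda_n\to0$, and $\liminf_n\rho'(Cr_n)/\lambda_n>0$.

**(P2)** $a_n=O(n^{-1/2})$, and there is a sequence $b_n\to0$ such that, for $j\le q$ and all $\theta\ge0$ with $|\theta-m_j|\le Cr_n$,
$$|\rho(\theta)-\rho(m_j)-\rho'(m_j)(\theta-m_j)|\le b_n(\theta-m_j)^2.$$

**Remark 2.** These are Wu and Li's conditions in the form in which their proofs use them. The slope bound in (P1) is used in the last step of their Lemma 4, and (P2) follows from the expansion $D_2=D_{21}+D_{22}$ in their Lemma 3. Their statements mention the derivatives only at $0+$ and at $m_j$. Section 4 shows that the theorem is false under that purely pointwise reading.

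### 3.2. Asymptotic properties

Let $\delta_n=C_nr_n$, where $C_n\to\infty$ so slowly that (P2) holds with $C=C_n$ and
$$\rho'(\delta_n)/\delta_n\to\infty.\tag{3.2}$$
Such a sequence exists because both requirements hold for each fixed $C$. For large $n$ we have $\rho'(m_j)<\rho'(\delta_n)$, and so $m_j>\delta_n$, for $j\le q$.

An *$r_n$-consistent local minimizer* is an estimator that is within $O_p(r_n)$ of its target, $B_0$ or $B_{0+}$, and is a local minimizer with probability tending to one. All results in this subsection assume the setting of Section 3.1, including (P1) and (P2), and Conditions (iv)–(vii) for each $f_k$.

**Lemma 3.** *The criterion $\tilde Q$ has an $n^{-1/2}$-consistent local minimizer.*

**Lemma 4.** *With probability tending to one, the function $t\mapsto Q(B_+;tB_-)$ is strictly increasing on $[0,1]$ for all $B$ with $\|B-B_0\|<\delta_n$ and $B_-\ne0$.*

Appendix B proves each lemma in a few lines.

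**Theorem 2** (Wu and Li (2011, Theorem 3), without $p=o(n^{1/4})$). *The criterion $Q$ has an $r_n$-consistent local minimizer. For every such minimizer $\hat B$, with probability tending to one,*

(i) *$\hat B_-=0$;*

(ii) *$\hat B_+$ is a local minimizer of $\tilde Q$.*

*Conversely, if $\tilde B_+$ is an $r_n$-consistent local minimizer of $\tilde Q$, then $(\tilde B_+;0)$ is one of $Q$. The two criteria therefore yield the same estimators of $B_{0+}$, and so the same asymptotic distributions.*

**Proof of Theorem 2.** Work on the event in Lemma 4, within the open ball $\|B-B_0\|<\delta_n$. A point with $B_-\ne0$ is not a local minimizer, since shrinking $B_-$ lowers $Q$. This gives (i), and (ii) follows by restricting $Q$ to $B_-=0$. Conversely, let $\tilde B_+$ be a local minimizer of $\tilde Q$. For all $B$ near $(\tilde B_+;0)$,
$$Q(B)\ge Q(B_+;0)\ge Q(\tilde B_+;0).$$
Existence now follows from Lemma 3. $\square$

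The next statement is a supplement, proved in Appendix B. It shows that the asymptotic distribution does not depend on which local minimizer is chosen.

**Proposition 1.** *Any two $r_n$-consistent local minimizers of $\tilde Q$ differ by $o_p(n^{-1/2})$.*

The SCAD penalty of Fan and Li (2001) has slope $\lambda_n$ on $[0,\lambda_n]$ and is constant on $[a\lambda_n,\infty)$, for a fixed $a>2$. If the $m_j$, $j\le q$, are fixed and positive, it satisfies (P1) and (P2) whenever $\lambda_n\to0$ and $r_n/\lambda_n\to0$.

**Corollary 1.** *Let $\rho$ be the SCAD penalty, and let the distribution of $(X_+,Y)$ be fixed. With probability tending to one, $\hat B_+$ equals the least squares estimator based on $X_+$. Moreover, with $\Sigma_+=\mathrm{Cov}(X_+)$,*
$$\sqrt n(\hat\beta_{k+}-\beta^0_{k+})\to N\big(0,\ \Sigma_+^{-1}\,\mathrm{Var}[X_+\{f_k(Y)-X_+^T\beta_{k+}^0\}]\,\Sigma_+^{-1}\big)$$
*in distribution, for $k=1,\ldots,h$.*

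**Proof of Corollary 1.** With probability tending to one, the penalty in $\tilde Q$ is constant near $\hat B_+$. Then $\hat B_+$ minimizes the convex function $L(\cdot\,;0)$. In the notation of Appendix B, $\hat B_+-B_{0+}=S_+^{-1}W_+$, and the central limit theorem applies to $W_+$. $\square$

**Remark 3.** Corollary 2 of Wu and Li (2011) has $\mathrm{Var}\{f_k(Y)X_+\}$ as the middle factor, but the residual is needed there. In the model of Section 4 the limiting variance is 1, whereas that formula gives 3.

## 4. Examples

Let $X\sim N(0,I_p)$ and $Y=X_1+Z$, where $X_1$ here denotes the first coordinate of $X$ and $Z$ is an independent standard normal variable. Take $h=2$, $f_1(Y)=f_2(Y)=Y$, $p=\lfloor n^{1/5}\rfloor$, and $\lambda_n=n^{-1/4}$. Then $q=m_1=1$, and the conditions of Appendix A hold. Each penalty below satisfies the pointwise conditions $\rho'(0+)\ge\lambda_n$ and $\rho'(1)=\rho''(1)=0$.

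**Example 4.1.** Let $\rho(\theta)=\lambda_n\min(\theta,n^{-2})$, which violates (P1). Given the design, the $j$th least squares coefficient is normal with variance at least $1/\sum_iX_{ij}^2$. It therefore falls in $[-n^{-2},n^{-2}]$ with unconditional probability at most $n^{-3/2}$. With probability tending to one, no coefficient does so, and the penalty is constant near the least squares estimator. That estimator is thus an $r_n$-consistent local minimizer of $Q$ with no zero row.

**Example 4.2.** Let $\rho(\theta)=\lambda_n\min(\theta,1-n^{-2})$, which violates (P2). The proof of Lemma 4 does not use (P2). An $r_n$-consistent local minimizer of $Q$ would therefore give one of
$$\tilde Q(x_1,x_2)=s\{(x_1-z)^2+(x_2-z)^2\}+\rho(\max_k|x_k|)+\text{constant}.$$
Here $s=n^{-1}\sum_iX_{i1}^2$, and $z$ is the least squares slope on the first predictor.

The event $z<1-n^{-2}$ has probability tending to $1/2$. On it, take a local minimizer with positive coordinates and maximum $\theta$, and lower its maximal coordinates by a small $t>0$. If $\theta>z$, this lowers $\tilde Q$, so $\theta\le z$. The change in $\tilde Q$ is then at most $\{4s(z-\theta)-\lambda_n\}t+2st^2$. Hence $1-\theta\ge z-\theta\ge\lambda_n/(4s)$. Since $\lambda_n/r_n\to\infty$, no $r_n$-consistent local minimizer exists.

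**Example 4.3.** Let $\rho(\theta)=10\min(\theta/\lambda_n,1)$, which satisfies (P1) and (P2). Then $\tilde Q(0)\to4$ in probability, while $\tilde Q\to12$ at any consistent estimator. For a general penalty, the minimizers of $\tilde Q$ in the oracle property must therefore be understood as local ones.

## 5. Discussion

Both proofs replace a problem of growing dimension by a smaller one that is exactly equivalent. In Lemma 1, the unit sphere is replaced by finitely many directions with no approximation error, so no bound on $\|X_i\|$ is required. In Theorem 2, the $ph$ parameters are replaced by $qh$ parameters, and the only probabilistic input is a variance calculation.

Lemma 1 gives only a positive constant, not the sharp lower bounds that Koltchinskii and Mendelson (2015) and Yaskov (2014) obtained under higher moments. Theorem 2, like the original, concerns local minimizers near the truth and does not say which minimizer an algorithm finds.

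## Appendix A: Technical Conditions

We keep the labels of Wu and Li (2011). Their Conditions (ii) and (iii), and the lower bound in their (vii), are not needed. No constant depends on $n$.

(i) For some $a^*,K>0$,
$$\inf_{\|u\|=1}P\Big\{\sum_{i=1}^n(X_i^Tu)^2I(|X_i^Tu|\le K)>a^*n\Big\}\to1.$$

(iv) The coordinates of $X$ have uniformly bounded fourth moments.

(v) The eigenvalues of $\Sigma$ lie in an interval $[\underline c,\bar c]\subset(0,\infty)$.

(vi) The variable $f(Y)$ is centered, and its residual $e$ has finite variance.

(vii) $\lambda_{\max}\{E(e^2XX^T)\}\le\bar\lambda<\infty$.

**Remark 4.** Wu and Li state (i) for all unit vectors. As the dimension changes with $n$, this means along every sequence of unit vectors, which is equivalent to the form above.

## Appendix B: Proofs

Define the $p\times h$ matrix $W=n^{-1}\sum_iX_ie_i^T$ and the $p\times q$ matrix $S=n^{-1}\sum_iX_iX_{i+}^T$. Then $E(W)=0$, and $E(S)$ consists of $q$ columns of $\Sigma$, each of norm at most $\bar c$. By (iv) and (vii), the entries of $W$ and $S$ have variance $O(1/n)$, uniformly. Since $r_n\to0$,
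$$\|W\|=O_p(r_n),\quad\|S\|=O_p(1),\quad\|W_+\|=O_p(n^{-1/2}),\quad\mu:=\lambda_{\min}(S_+)\ge\underline c-o_p(1).\tag{B.1}$$
Throughout, $\Delta=B_+-B_{0+}$.

**Proof of Lemma 3.** Let $B_+$ minimize $\tilde Q$ over the closed ball $\|\Delta\|\le\delta_n$, on which $\tilde Q$ is continuous. We have $\sum_{j\le q}\{\theta_j(B_+)-m_j\}^2\le\|\Delta\|^2$. Expanding the squares and using (P2),
$$0\ge\tilde Q(B_+)-\tilde Q(B_{0+})\ge(\mu-b_n)\|\Delta\|^2-(2\|W_+\|+\sqrt q\,a_n)\|\Delta\|.\tag{B.2}$$
By (B.1), $\|\Delta\|=O_p(n^{-1/2})=o_p(\delta_n)$. Thus $B_+$ is interior to the ball with probability tending to one. $\square$

**Proof of Lemma 4.** The gradient of $L$ at $(B_+;0)$ is $2(S\Delta-W)$. Its norm is at most $g=2(\delta_n\|S\|+\|W\|)=O_p(\delta_n)$. The convex function $t\mapsto L(B_+;tB_-)$ therefore has slope at least $-g\|B_-\|$ at $t=0$, and hence on all of $[0,1]$.

For $j>q$ we have $\theta_j(B)<\delta_n$. By concavity, the penalty increases in $t$ at a rate of at least
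$$\rho'(\delta_n)\sum_{j>q}\theta_j(B)\ge h^{-1/2}\rho'(\delta_n)\|B_-\|.$$
The conclusion holds on the event $\rho'(\delta_n)>\sqrt h\,g$. This event does not depend on $B$, and its probability tends to one by (3.2). $\square$

**Proof of Proposition 1.** We use the local linear approximation of Zou and Li (2008). For non-negative weights $\omega$ and a $q\times h$ matrix $A$, let
$$M_\omega(A)=L(A;0)+\sum_{j\le q}\omega_j\theta_j(A).$$
The function $M_\omega(A)-\mu\|A\|^2$ is convex. Let $A^*$ minimize $M_{\omega^0}$, where $\omega_j^0=\rho'(m_j)$. The calculation in (B.2) gives $\|A^*-B_{0+}\|=O_p(n^{-1/2})$.

Let $B_+$ be an $r_n$-consistent local minimizer of $\tilde Q$, and put $\omega_j=\rho'\{\theta_j(B_+)\}$. What follows holds with probability tending to one. Since $\rho$ lies below its tangents, $B_+$ is a local, hence global, minimizer of $M_\omega$.

Put $s_j=\theta_j(B_+)-m_j$, so that $2|s_j|\le\delta_n$. If $s_j\ne0$, then $\omega_j$ lies between the slopes of the chords of $\rho$ from $m_j+s_j$ to $m_j$ and to $m_j+2s_j$. By (P2), both slopes are within $5b_n|s_j|$ of $\omega_j^0$. Thus $\|\omega-\omega^0\|\le5b_n\|\Delta\|$.

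Strong convexity at the two minimizers gives
$$2\mu\|B_+-A^*\|^2\le M_\omega(A^*)-M_\omega(B_+)+M_{\omega^0}(B_+)-M_{\omega^0}(A^*)\le\|\omega-\omega^0\|\,\|B_+-A^*\|.$$
Since $\|\Delta\|\le\|B_+-A^*\|+O_p(n^{-1/2})$ and $b_n\to0$, we get $\|B_+-A^*\|=o_p(n^{-1/2})$. The matrix $A^*$ does not depend on the choice of $B_+$, so the result follows. $\square$
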